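# A SHORT PROOF OF THE METRIC REGULARITY THEOREM FOR SEMI-INFINITE $C^1$ SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study systems in $\mathbb R^n$ consisting of finitely many equations and a compact family of inequalities, with data of class $C^1$ in the variable. The functions, the right-hand sides and the index set are perturbed, the index set being a closed multifunction with values in a fixed compact set. Klatte and Henrion showed that metric regularity at a feasible point is equivalent to the extended Mangasarian–Fromovitz constraint qualification. We give a short proof of this theorem which uses only compactness, the mean value theorem and Fermat's rule. It does not need their lower semicontinuity assumption on the index set, and it also yields the infimum of the moduli of regularity.

## 1 INTRODUCTION

The subject of this note is the parametric semi-infinite system

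$$h(t,x)=a,\qquad g(t,x,y)\ge b(y)\quad(\forall y\in K(t)) \tag{1.1}$$

in the unknown $x\in\mathbb R^n$. Its parameter is $\omega=(t,a,b)\in T\times\mathbb R^p\times C(\mathcal K,\mathbb R)$, and $M(\omega)$ is its solution set. We fix $\omega^0=(t^0,0_p,\Theta)$, where $\Theta$ is the zero function, and a point $x^0\in M(\omega^0)$. The following hypotheses are in force everywhere.

**General Assumptions (GA).** $T$ is a metric space and $\mathcal K\subset\mathbb R^s$ is compact. The functions $h:T\times\mathbb R^n\to\mathbb R^p$ and $g:T\times\mathbb R^n\times\mathbb R^s\to\mathbb R$ and the multifunction $K$ satisfy:

$$h,\ g \text{ are differentiable in } x,\ \text{ and } h,\ g,\ \nabla_xh,\ \nabla_xg \text{ are continuous}, \tag{1.2}$$

$$K(t) \text{ is a nonempty compact subset of } \mathcal K\quad(\forall t\in T), \tag{1.3}$$

$$t^k\to t^0,\quad y^k\to y,\quad y^k\in K(t^k)\quad\Longrightarrow\quad y\in K(t^0). \tag{1.4}$$

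Klatte and Henrion [9, Thms. 3.3, 3.4] proved that (1.1) is metrically regular at $(\omega^0,x^0)$ if and only if the extended Mangasarian–Fromovitz constraint qualification (EMFCQ) holds at $x^0$. They require in addition that $K$ be closed and lower semicontinuous on all of $T$. The case of a fixed index set goes back to [6]. Our purpose is to prove the theorem under GA by elementary calculus.

We know of three earlier routes to results of this kind.

- The proof in [9] first reduces to right-hand side perturbations by a result of Cominetti [3]. It then brings the system into epigraphical form by a change of coordinates and implicit function theorems. It also calls on Robinson's results [14] for finite systems.
- For a fixed index set, one may regard (1.1) as a cone constraint in a Banach space, translate EMFCQ into Robinson's condition [15], and apply Robinson's stability theorem [13]. The work then lies in that theorem, which rests on an open mapping theorem for convex multifunctions and an iteration.
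- One may show that the residual has a uniform rate of descent and convert this into a distance estimate by a variational principle, see Ioffe [7, Lemma 7.1]. An elementary recent version, for finitely many unperturbed constraints, is due to Abbasov [1]. It uses the subdifferential of a maximum function, a separation argument and a uniform lower bound on subgradients. For finite parametric systems see also Gfrerer and Mordukhovich [5].

Section 2 contains our proof. A feasible point is reached in *one step*, of length proportional to the residual, along a direction read off from the linearized system. The inequalities hold with a margin along this direction, so they need only be checked. The finitely many equations are solved by one unconstrained minimization. There is no iteration, implicit function theorem, separation theorem or generalized derivative, and general perturbations take no more work than those of the right-hand side.

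The ingredients are classical, and only their combination is offered as new. Following a strictly feasible direction while correcting the equations is the idea of Lyusternik [10] and of Mangasarian and Fromovitz [11], who start from a fixed feasible point. Solving an equation by minimizing the norm of its residual is familiar from the inverse function theorem [16]. The quadratic localizing term and the limit of normalized multipliers are as in McShane [12]. Arguing with a sequence that violates the estimate is standard, cf. [5]. For the converse we use the limit argument of [9, Thm. 3.4], but perturb the equations at the same time, which gives the rank condition as well.

Section 3 extracts the exact modulus from the proof, and Section 4 contains concluding remarks.

It remains to fix notation. The Euclidean norm is $\|\cdot\|$, and "dist" is the associated distance, with $\operatorname{dist}(x,\emptyset)=+\infty$. The maximum norm is $\|\cdot\|_\infty$, and $C(\mathcal K,\mathbb R)$ carries the norm of uniform convergence. We write $\alpha_+=\max\{\alpha,0\}$ and

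$$A:=\nabla_xh(t^0,x^0),\qquad q(y):=\nabla_xg(t^0,x^0,y),\qquad E:=\{y\in K(t^0)\mid g(t^0,x^0,y)=0\}.$$

Here $A$ is a $(p,n)$-matrix, $q$ is continuous, and $E$ is compact. Following [8], *EMFCQ* holds at $x^0$ if

$$\operatorname{rank}A=p,\quad\text{and some }\xi\in\mathbb R^n\text{ satisfies}\quad A\xi=0_p,\quad q(y)^{\mathrm T}\xi>0\ \ (\forall y\in E). \tag{1.5}$$

The cases $p=0$ and $E=\emptyset$ are allowed, the corresponding terms and conditions being void. Subsequences keep their original indices.

## 2 METRIC REGULARITY AND EMFCQ

### 2.1 Preliminaries

The *residual* of (1.1) is

$$r(\omega,x):=\max\Big\{\|a-h(t,x)\|_\infty,\ \max_{y\in K(t)}\big(b(y)-g(t,x,y)\big)_+\Big\}.$$

It vanishes exactly when $x\in M(\omega)$. As in [9], the system is *metrically regular* at $(\omega^0,x^0)$, with modulus $\beta>0$, if

$$\operatorname{dist}(x,M(\omega))\le\beta\, r(\omega,x) \tag{2.1}$$

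for all $(\omega,x)$ in a neighborhood of $(\omega^0,x^0)$. It is *metrically RHS-regular* if this is required only for $t=t^0$. It is *metrically URHS-regular* if it is required only for $t=t^0$ and positive constant functions $b$. Each of these properties implies the next, with the same modulus.

We record three immediate consequences of GA.

**Lemma 2.1** *Suppose GA, and let $(\omega^k,x^k)\to(\omega^0,x^0)$, where $\omega^k=(t^k,a^k,b^k)$.*

*a. If $y^k\in K(t^k)$ and $g(t^k,x^k,y^k)<b^k(y^k)$ for all $k$, then a subsequence of $\{y^k\}$ converges to a point of $E$.*

*b. $r(\omega^k,x^k)\to0$.*

*c. If $0<s_k\to0$, $d^k\to d$ and $y^k\to y$, then*

$$\frac{h(t^k,x^k+s_kd^k)-h(t^k,x^k)}{s_k}\to Ad,\qquad \frac{g(t^k,x^k+s_kd^k,y^k)-g(t^k,x^k,y^k)}{s_k}\to q(y)^{\mathrm T}d.\quad\diamond$$

**Proof.** By (1.3) and (1.4), every sequence $y^k\in K(t^k)$ has a subsequence converging to some $y\in K(t^0)$. Along it,

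$$b^k(y^k)-g(t^k,x^k,y^k)\ \to\ -g(t^0,x^0,y)\ \le\ 0.$$

In case a. the limit is also nonnegative, so $y\in E$. Choosing $y^k$ to maximize the left-hand side, and noting that $a^k-h(t^k,x^k)\to0_p$, we see that no subsequence of the residuals stays away from zero. This is b. For c., apply the mean value theorem to $g$ and to each component of $h$, and use the continuity of the gradients. □

### 2.2 The Equivalence Theorem

**Theorem 2.2** *Suppose GA. If EMFCQ holds at $x^0$, then (1.1) is metrically regular at $(\omega^0,x^0)$.* ◇

**Proof.** Otherwise there is a sequence $(\omega^k,x^k)\to(\omega^0,x^0)$ with

$$\operatorname{dist}(x^k,M(\omega^k))>k\,r_k,\qquad r_k:=r(\omega^k,x^k). \tag{2.2}$$

Then $r_k>0$, since $x^k\notin M(\omega^k)$, and $r_k\to0$ by Lemma 2.1b.

*The direction.* The vectors $(a^k-h(t^k,x^k))/r_k$ have maximum norm at most $1$, so we may assume that they converge to some $v$. Take a solution of $Ad=v$ and add a large multiple of the vector $\xi$ from (1.5). As $E$ is compact, this gives a vector $d$ with

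$$Ad=v,\qquad q(y)^{\mathrm T}d>1\quad(\forall y\in E). \tag{2.3}$$

*The equations.* Let $d^k$ minimize over $\mathbb R^n$ the continuous coercive function

$$\varphi_k(e):=\|e-d\|^2+\frac1{r_k}\,\big\|h(t^k,x^k+r_ke)-a^k\big\|,$$

and put $z^k:=x^k+r_kd^k$. By Lemma 2.1c,

$$\|d^k-d\|^2\le\varphi_k(d^k)\le\varphi_k(d)\to\|Ad-v\|=0.$$

Thus $d^k\to d$ and $z^k\to x^0$. If $h(t^k,z^k)\ne a^k$, then $\varphi_k$ is differentiable at $d^k$, and Fermat's rule gives

$$2(d^k-d)+\nabla_xh(t^k,z^k)^{\mathrm T}w^k=0_n,\qquad w^k:=\frac{h(t^k,z^k)-a^k}{\|h(t^k,z^k)-a^k\|}.$$

If this happened infinitely often, an accumulation point $w$ of $\{w^k\}$ would be a unit vector with $A^{\mathrm T}w=0_n$, contrary to $\operatorname{rank}A=p$. Hence $h(t^k,z^k)=a^k$ for large $k$.

*The inequalities.* For large $k$ we have $\|z^k-x^k\|=r_k\|d^k\|\le k\,r_k$, so $z^k\notin M(\omega^k)$ by (2.2). Therefore $z^k$ violates an inequality, that is, for some $y^k\in K(t^k)$,

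$$g(t^k,z^k,y^k)<b^k(y^k)\le g(t^k,x^k,y^k)+r_k.$$

The second inequality here is the definition of $r_k$. By Lemma 2.1a, applied to $(\omega^k,z^k)$, we may assume $y^k\to y\in E$. Subtract $g(t^k,x^k,y^k)$, divide by $r_k$ and use Lemma 2.1c. The result is $q(y)^{\mathrm T}d\le1$, which contradicts (2.3). □

**Theorem 2.3** *Suppose GA. If (1.1) is metrically URHS-regular at $(\omega^0,x^0)$, then EMFCQ holds at $x^0$.* ◇

**Proof.** Let $\beta$ be a modulus, and let $v\in\mathbb R^p$ with $\|v\|_\infty\le1$. Put $\omega^k:=(t^0,v/k,b^k)$ with $b^k\equiv1/k$. Then $r(\omega^k,x^0)\le1/k$. By (2.1), for large $k$ the closed set $M(\omega^k)$ contains a point $x^0+d^k/k$ with $\|d^k\|\le\beta$. Consequently,

$$\frac{h(t^0,x^0+d^k/k)-h(t^0,x^0)}{1/k}=v,\qquad \frac{g(t^0,x^0+d^k/k,y)-g(t^0,x^0,y)}{1/k}\ge1\quad(\forall y\in E).$$

An accumulation point $d$ of $\{d^k\}$ therefore satisfies $\|d\|\le\beta$ and

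$$Ad=v,\qquad q(y)^{\mathrm T}d\ge1\quad(\forall y\in E). \tag{2.4}$$

Since $v$ was arbitrary in the unit cube, $A$ has rank $p$. The choice $v=0_p$ provides $\xi$. □

Together with the trivial implications of Subsection 2.1, the two theorems give the full equivalence of [9, Thms. 3.3, 3.4, Remark 3.5].

**Corollary 2.4** *Under GA, metric regularity, metric RHS-regularity and metric URHS-regularity of (1.1) at $(\omega^0,x^0)$ are each equivalent to EMFCQ at $x^0$.* ◇

**Remark 2.5** Avoiding the reduction to right-hand side perturbations also avoids a difficulty. Let $G(t,x):=\min_{y\in K(t)}g(t,x,y)$. The proof of [9, Lemma 3.1] asserts that, for $t$ near $t^0$, the function $G(t,\cdot)-G(t^0,\cdot)$ is Lipschitz near $x^0$ with constant $\beta^{-1}$, where $\beta$ is the modulus of RHS-regularity. This intermediate assertion can fail.

Take $n=1$, $p=0$, $T=\mathbb R$, $t^0=x^0=0$, $K(t)\equiv\{0,1\}$ and $g(t,x,y)=(1-y)(x+t)+3yx$. EMFCQ holds, and (2.4) shows that every modulus satisfies $\beta\ge1$. For $t>0$, however, $G(t,x)-G(0,x)=2x$ on $[0,t/2]$. The statement of that lemma remains true, by Corollary 2.4. ◇

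## 3 THE MODULUS OF REGULARITY

The linear system (2.4) determines the best constant in (2.1). Define

$$\beta^*:=\sup_{\|v\|_\infty\le1}\ \inf\{\|d\|\mid d\text{ satisfies (2.4)}\}.$$

This is a primal expression of the type known from the graphical derivative criterion [4, Chapter 4]. For a fixed index set and right-hand side perturbations, a formula for the modulus was obtained by Cánovas, Dontchev, López and Parra [2]. The next result shows that perturbing the functions and the index set does not increase it.

**Corollary 3.1** *Suppose GA, and let EMFCQ hold at $x^0$. Then $\beta^*$ is finite. For each of the three notions of metric regularity, it is the infimum of the moduli at $(\omega^0,x^0)$.* ◇

**Proof.** The proof of Theorem 2.3 shows that every modulus of URHS-regularity is at least $\beta^*$. In particular, $\beta^*$ is finite by Theorem 2.2.

It remains to show that every $\beta>\beta^*$ is a modulus of metric regularity. If not, (2.2) holds along some sequence with the factor $\beta$ in place of $k$. Define $v$ as in the proof of Theorem 2.2, and take a solution of (2.4) of norm less than $\beta$. Adding a small positive multiple of $\xi$, we obtain a solution $d$ of (2.3) with $\|d\|<\beta$. The minimizers $d^k$ converge to $d$, so $\|z^k-x^k\|\le\beta r_k$ for large $k$. The rest of that proof applies unchanged and gives a contradiction. □

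## 4 CONCLUDING REMARKS

The dependence of the index set on $t$ entered only through (1.3) and (1.4), in Lemma 2.1. Lower semicontinuity of $K$ plays no role because the residual in (2.1) is itself taken over $K(t)$.

The proof uses finite dimension in an essential way, for the existence of the minimizers $d^k$ and for the choice of convergent subsequences. It therefore does not replace Robinson's theorem in Banach spaces. Index sets depending on $x$ are not covered. We have also not revisited the other topics of [9], namely multipliers, growth conditions and the stability of minimizers.
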